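# The Sharp Restricted Isometry Threshold of Greedy Sparse Learning over Doubly Stochastic Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the restricted isometry threshold of the network greedy pursuit (NGP) algorithm over doubly stochastic networks. The known convergence guarantee requires $\delta_{3s}<0.362$. We prove that the unmodified algorithm converges linearly, and is stable under noise, on every network whenever $\delta_{3s}<\delta_*=0.54472\ldots$ The constant is optimal: for every larger one, we construct a noiseless instance on a connected doubly stochastic network in which no node ever recovers the signal.**

## I. Introduction

Greedy algorithms suit sparse learning over networks because their local steps are cheap and their messages are sparse. The NGP algorithm of Zaki, Venkitaraman, Chatterjee and Rasmussen [1] is a basic example. Each node runs subspace pursuit (SP), but averages its intermediate estimate with those of its neighbors before pruning. The averaging makes the analysis harder, since the vector being pruned is no longer a least-squares estimate for any node.

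We find how far a guarantee based on the restricted isometry property (RIP) can be taken for this algorithm. There are two contributions.

1) We prove a recurrence inequality, an error bound and an iteration bound for NGP under the condition $\delta_{3s}<\delta_*$. The constant is defined by an explicit finite-dimensional optimization problem, and $0.544723<\delta_*<0.544725$.
2) We prove that no larger constant works for all doubly stochastic networks.

### A. Relation to Prior Work

The closest result is [1, Theorem 2], which assumes $\delta_{3s}<0.362$. The journal treatment [2] has the same condition, as recorded in [3], and we know of no later improvement. The related algorithms of [4], [5] have guarantees under $\delta_{3s}<1/3$. With one node, NGP is SP [6], for which Song, Xia and Liu [7] obtained $\delta_{3s}<0.4859$. Our condition is weaker than this single-node condition and holds for every network.

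Other decoders have their own thresholds, some of them larger. Sharp ones are known for $\ell_1$ minimization [8]. Zhao and Luo [9] proved that $\delta_{3s}<(\sqrt5-1)/2$ suffices for iterative hard thresholding, and asked for the optimal constants of that algorithm and of CoSaMP. These results do not apply to the NGP iteration.

Three existing ideas are used below. Comparing missed indices with wrongly selected ones is standard [6], [7], [10]. Obtaining a convergence proof and a worst-case instance from dual optimization problems comes from performance estimation [11]. The matrix relations in Lemma 2 are an equality case of the interpolation conditions for symmetric operators [12]. The new ingredients are a coordinatewise inequality that treats the selection and least-squares steps together and survives averaging, and a network on which it is tight.

### B. System Model, notations and preliminaries

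Node $l\in\{1,\dots,L\}$ observes
$$\mathbf y_l=\mathbf A_l\mathbf x+\mathbf e_l,\qquad \mathbf A_l\in\mathbb R^{M_l\times N},\quad M_l<N,$$
where $\mathbf x$ has at most $s$ nonzero entries. The network matrix $\mathbf H=\{h_{l,r}\}$ is nonnegative and doubly stochastic. Put $\|\mathbf e\|_{\max}=\max_l\|\mathbf e_l\|$.

The symbol $\|\cdot\|$ is the $\ell_2$ norm or the operator norm, and $(\cdot)^t$ and $(\cdot)^\dagger$ are the transpose and the pseudo-inverse. The set $\mathtt{supp}(\mathbf z,s)$ indexes $s$ entries of $\mathbf z$ of largest magnitude, with ties broken arbitrarily. The restricted isometry constants are
$$\delta_{3s}(\mathbf A)=\max_{|\mathcal T|\le 3s}\|\mathbf A_{\mathcal T}^t\mathbf A_{\mathcal T}-\mathbf I\|,\qquad \delta_{3s}=\max_l\delta_{3s}(\mathbf A_l).$$
The *least-squares estimate on $\mathcal T$* at node $l$ equals $\mathbf A_{l,\mathcal T}^\dagger\mathbf y_l$ on $\mathcal T$ and zero elsewhere.

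Section II proves the convergence results. Section III gives the matching counterexample, and Section IV concludes.

## II. Distributed Algorithm - NGP and its Convergence

The algorithm of [1] is as follows.

**Algorithm 1** (NGP at node $l$). Start from $\hat{\mathcal T}_{l,0}=\emptyset$ and $\hat{\mathbf x}_{l,0}=\mathbf 0$. For $k=1,2,\dots$:

1. $\grave{\mathcal T}_{l,k}\leftarrow\mathtt{supp}\big(\mathbf A_l^t(\mathbf y_l-\mathbf A_l\hat{\mathbf x}_{l,k-1}),s\big)$
2. $\tilde{\mathcal T}_{l,k}\leftarrow\grave{\mathcal T}_{l,k}\cup\hat{\mathcal T}_{l,k-1}$
3. $\tilde{\mathbf x}_{l,k}\leftarrow$ least-squares estimate on $\tilde{\mathcal T}_{l,k}$
4. $\check{\mathbf x}_{l,k}\leftarrow\sum_r h_{l,r}\tilde{\mathbf x}_{r,k}$
5. $\hat{\mathcal T}_{l,k}\leftarrow\mathtt{supp}(\check{\mathbf x}_{l,k},s)$
6. $\hat{\mathbf x}_{l,k}\leftarrow$ least-squares estimate on $\hat{\mathcal T}_{l,k}$

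**Main result:** Below the constant $\delta_*$ defined in Section II-A, the signal energy outside the estimated supports contracts.

**Theorem 1:** Suppose $\delta_{3s}<\delta_*$, and let $\kappa=\delta_*^2-\delta_{3s}^2$. For every node $l$ and every $k\ge1$,
$$\|\mathbf x_{\hat{\mathcal T}_{l,k}^c}\|^2\le\sum_r h_{l,r}\Big((1-\kappa)\|\mathbf x_{\hat{\mathcal T}_{r,k-1}^c}\|^2+\frac{17}{\kappa}\|\mathbf e_r\|^2\Big).$$

The proof is in Section II-B. We first give the consequences.

**Corollary 1:** Under the same condition,
$$\sum_l\|\mathbf x_{\hat{\mathcal T}_{l,k}^c}\|^2\le(1-\kappa)\sum_l\|\mathbf x_{\hat{\mathcal T}_{l,k-1}^c}\|^2+\frac{17}{\kappa}\sum_l\|\mathbf e_l\|^2 .$$

*Proof.* Sum Theorem 1 over $l$ and use $\sum_l h_{l,r}=1$. ∎

**Theorem 2:** If $\delta_{3s}<\delta_*$, then for every node $l$ and every $k\ge1$,
$$\|\mathbf x-\hat{\mathbf x}_{l,k}\|\le1.2(1-\kappa)^{k/2}\|\mathbf x\|+\Big(1.5+\frac5\kappa\Big)\|\mathbf e\|_{\max}.$$
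In particular:

(a) If $\|\mathbf x\|>\|\mathbf e\|_{\max}>0$, then $\|\mathbf x-\hat{\mathbf x}_{l,k}\|\le(6/\kappa)\|\mathbf e\|_{\max}$ for all
$$k\ge k^*=\left\lceil\frac{2\log(\|\mathbf x\|/\|\mathbf e\|_{\max})}{\log(1/(1-\kappa))}\right\rceil .$$

(b) Without noise, $\hat{\mathbf x}_{l,k}=\mathbf x$ at every node once $(1-\kappa)^{k/2}\|\mathbf x\|<\min_{x_i\ne0}|x_i|$.

*Proof.* Iterating Theorem 1 gives
$$\max_l\|\mathbf x_{\hat{\mathcal T}_{l,k}^c}\|^2\le(1-\kappa)^k\|\mathbf x\|^2+17\kappa^{-2}\|\mathbf e\|_{\max}^2. \tag{1}$$
We now use the usual least-squares argument [10]. With $\mathcal T=\hat{\mathcal T}_{l,k}$, write $\mathbf x-\hat{\mathbf x}_{l,k}=\mathbf z-\mathbf A_{l,\mathcal T}^\dagger\mathbf e_l$, extending the last vector by zeros. Then $(\mathbf A_l^t\mathbf A_l\mathbf z)_{\mathcal T}=\mathbf 0$, so $\|\mathbf z_{\mathcal T}\|\le\delta_{3s}\|\mathbf z\|$. Also $\mathbf z_{\mathcal T^c}=\mathbf x_{\mathcal T^c}$. Hence
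$$\|\mathbf x-\hat{\mathbf x}_{l,k}\|\le\frac{\|\mathbf x_{\mathcal T^c}\|}{\sqrt{1-\delta_{3s}^2}}+\frac{\|\mathbf e_l\|}{\sqrt{1-\delta_{3s}}}\le1.2\|\mathbf x_{\mathcal T^c}\|+1.5\|\mathbf e_l\|.$$
Together with (1), this proves the first claim. Part (a) follows because $\kappa<0.297$. In part (b), (1) forces $\mathbf x_{\mathcal T^c}=\mathbf 0$. ∎

*Remark:* Theorems 1 and 2 use only the row sums of the nonnegative matrix $\mathbf H$, and they allow $\mathbf H$ to change at every iteration.

### A. The threshold constant

Let $d\in[0,1]$ and $\bar d=1-d$. Let the parameters $(\beta,\eta,\omega,\rho)$ range over the box
$$\mathcal P=[0.59,0.64]\times[0.26,0.29]\times[1.6,2]\times[0.2,0.31],$$
and put $\sigma=\eta-\beta$. Define
$$q(u,v)=u^2-2\beta uv+\omega v^2,$$
$$\phi(u,v,g,w)=d\,q(u,v)-q(g-u,w-v)+2\sigma(uw-vg),$$
and the two quadratic polynomials
$$\begin{aligned}
F_1(\gamma,\xi,f)&=\phi(1,1,\gamma,\xi)+\phi(0,f,-\gamma,0)+2\rho f,\\
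F_2(a,\chi,\tau,b)&=\phi(1,a,\chi,0)+\phi(\tau,b,0,0)+2\rho(a+b-1).
\end{aligned}$$
Later, $u,v$ will be the errors in one coordinate before and after steps 1–3, and $g,w$ the corresponding residual correlations. The polynomial $F_1$ describes a missed true index and a newly selected false index. The polynomial $F_2$ describes a newly selected true index and a false index kept from the previous iteration.

**Definition:** Call $d$ *admissible* if, for some parameters in $\mathcal P$, we have $F_1\le0$ on $\mathbb R^3$ and $F_2\le0$ on $\mathbb R^4$. Let $d_*$ be the largest admissible number, and put $\delta_*=\sqrt{d_*}$.

The admissible set is compact, and Lemma 1 shows that it is nonempty. We use the abbreviations
$$c=\bar d\beta-\eta,\qquad J=\bar d\omega-\eta^2,\qquad K=\bar d(\omega-\beta^2),\qquad \nu=d+c^2/J,$$
and the identity
$$\phi(u,v,g,0)=-\bar d\,q(u,v)-g^2+2g(u-\eta v). \tag{2}$$
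For $0.2967\le d\le0.2968$, the following bounds hold throughout $\mathcal P$:
$$\begin{gathered}
0.124\le c\le0.191,\qquad J\ge1.04,\qquad 0.83\le K\le1.17,\\
0\le J-K\le0.221,\qquad 2\eta^2\le\bar d\beta^2,\qquad 0.296\le\nu\le\tfrac13,\\
q(u,v)\ge\max\{0.74u^2,\ \tfrac12(u^2+v^2)\}.
\end{gathered}\tag{3}$$

The quadratic parts of $-F_1$ and $-F_2$ are
$$q(\gamma,\xi)+\gamma^2-2\eta\gamma f+\bar d\omega f^2\qquad\text{and}\qquad \chi^2+2\eta\chi a+\bar d\omega a^2+\bar d\,q(\tau,b).$$
In this range of $d$, each is at least one third of the squared norm of its argument. Thus $F_j$ has a unique maximizer $\mathbf z_j$, with value $m_j$, and
$$F_j(\mathbf z)\le m_j-\tfrac13\|\mathbf z-\mathbf z_j\|^2 . \tag{4}$$
Differentiation shows that the maximizers satisfy
$$\begin{gathered}
\omega(1-\xi)=\beta(2-\gamma)-\eta,\qquad \bar d\omega f=\rho+\eta\gamma,\\
\chi=1-\eta a,\qquad Ja=c+\rho,\qquad \tau=\beta b,\qquad Kb=\rho .
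\end{gathered}\tag{5}$$
Completing squares gives
$$\begin{aligned}
m_1&=\Big[d\,q(1,1)-1+2\sigma+\frac{(\eta-2\beta)^2}{\omega}+\frac{\rho^2}{\bar d\omega}\Big]
+\frac{\big(1-\sigma+\frac{\beta(\eta-2\beta)}{\omega}+\frac{\rho\eta}{\bar d\omega}\big)^2}{2-\frac{\beta^2}{\omega}-\frac{\eta^2}{\bar d\omega}},\\
m_2&=d+\frac{(c+\rho)^2}{J}+\frac{\rho^2}{K}-2\rho .
\end{aligned}\tag{6}$$

**Lemma 1:** We have $0.2967235\le d_*<0.296725$, and so $0.544723<\delta_*<0.544725$. Any parameters that certify $d_*$ lie in the interior of $\mathcal P$. Their maximizers $\mathbf z_1=(\gamma,\xi,f)$ and $\mathbf z_2=(a,\chi,\tau,b)$ are within distance $0.003$ of
$$\mathbf z_1^0=(0.6164,\ 0.67658,\ 0.33768),\qquad \mathbf z_2^0=(0.348,\ 0.9042,\ 0.15723,\ 0.256),$$
respectively.

*Proof.* The proof evaluates rational expressions at exact decimal inputs. The computed values are displayed rounded.

Take $d_0=0.2967235$ and $(\beta,\eta,\omega,\rho)=(0.613,\,0.275,\,1.773,\,0.251427)$. By (6),
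$$\begin{aligned}
m_1&\approx-0.65617451+0.65617363,\\
m_2&\approx0.2967235+0.14179750+0.06433236-0.502854 .
\end{aligned}$$
Both are below $-5\cdot10^{-7}$, so $d_0$ is admissible.

Next, for arbitrary parameters, let $Y=1.1727\,F_1(\mathbf z_1^0)+F_2(\mathbf z_2^0)$. With coefficients rounded to ten decimal places,
$$\begin{aligned}
Y\approx{}&(2.1974212729\,d-0.6520266437)-2\beta(1.56095088\,d-0.4631717875)\\
&+\omega(1.4930603804\,d-0.4430253825)+(8.4878\,\sigma-5.328\,\rho)10^{-6}.
\end{aligned}$$
At $d=d_0$ this reads
$$10^6Y\approx-0.113+1.958\beta+0.719\omega+8.488\sigma-5.328\rho,$$
which exceeds $-2.7$ on $\mathcal P$. Moreover $\partial Y/\partial d>2$. Therefore
$$Y>-3\cdot10^{-6}+2(d-d_0)\qquad\text{for } d\ge d_0 .$$
Parameters that certify $d_*$ give $Y\le0$, so $d_*<0.296725$. Since $m_1,m_2\le0$, inequality (4) then gives $\|\mathbf z_j^0-\mathbf z_j\|^2<9\cdot10^{-6}$.

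Finally, (5) yields in turn
$$\beta=\frac\tau b\in[0.595,0.634],\qquad \eta=\frac{1-\chi}{a}\in[0.264,0.287],$$
$$\omega=\frac{\beta(2-\gamma)-\eta}{1-\xi}\in[1.63,1.93],\qquad \rho=Kb\in[0.209,0.304].$$
These intervals lie in the interior of $\mathcal P$. ∎

From now on $d=d_*$, certifying parameters are fixed, and $\gamma,\xi,f,a,\chi,\tau,b$ denote the coordinates of the maximizers. For $\mu\in[0,1]$, put $\boldsymbol\Lambda=\operatorname{diag}(\mu,\mu,1-\mu,1-\mu)^{1/2}$ and
$$\mathbf U=\boldsymbol\Lambda\begin{pmatrix}1&1\\0&f\\1&a\\\tau&b\end{pmatrix},\qquad
\mathbf W=\boldsymbol\Lambda\begin{pmatrix}\gamma&\xi\\-\gamma&0\\\chi&0\\0&0\end{pmatrix}. \tag{7}$$

**Lemma 2:** We have $m_1=m_2=0$. There is $\mu\in(0,1)$ such that $\mathbf U^t\mathbf W$ is symmetric, $(\mathbf W-\mathbf U)^t(\mathbf W-\mathbf U)=d\,\mathbf U^t\mathbf U$, and
$$\theta:=\mu f+(1-\mu)b=(1-\mu)(1-a). \tag{8}$$

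*Proof.* By (6), $m_1$ and $m_2$ are smooth in $d$ and in the parameters. They cannot both be made negative by parameters in $\mathcal P$, since $d$ could then be increased. So at least one of them vanishes. As the parameters are interior, no direction has a negative derivative for all those that vanish. Gordan's theorem of the alternative gives $\mu\in[0,1]$ with
$$\mu m_1=(1-\mu)m_2=0,\qquad \mu\nabla m_1+(1-\mu)\nabla m_2=\mathbf 0,$$
where the gradients are taken in $(\beta,\sigma,\omega,\rho)$.

By stationarity, $\nabla m_j$ equals the gradient of $F_j(\mathbf z_j)$ with $\mathbf z_j$ held fixed. Put $\mathbf Q=d\,\mathbf U^t\mathbf U-(\mathbf W-\mathbf U)^t(\mathbf W-\mathbf U)$. Then $\mu F_1(\mathbf z_1)+(1-\mu)F_2(\mathbf z_2)$ equals
$$Q_{11}-2\beta Q_{12}+\omega Q_{22}+2\sigma\big[(\mathbf U^t\mathbf W)_{12}-(\mathbf U^t\mathbf W)_{21}\big]+2\rho\big[\mu f+(1-\mu)(a+b-1)\big].$$
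This affine function of the parameters has zero value and zero gradient, so all its coefficients vanish. Since $f>0$ and $a+b<1$, the last coefficient forces $0<\mu<1$. Hence $m_1=m_2=0$. ∎

### B. Proof of the recurrence inequality

We first bound $\phi$ on each type of coordinate.

**Lemma 3:** For all real $x,u,v,g,g',w$:

(i) $\phi(x,v,g,0)\le dx^2+2cxv-Jv^2\le\nu x^2$.

(ii) $\phi(u,v,0,0)\le-Kv^2$ and $\phi(0,v,g,0)\le-Kv^2$.

(iii) If $|g|\le|g'|$, then
$$\phi(x,x,g,w)+\phi(0,v,g',0)\le\min\Big\{-\rho fx^2-\frac\rho f v^2,\ \ \nu x^2-Kv^2\Big\}.$$

*Proof.* Parts (i) and (ii) follow from (2) by completing squares and using $J\ge K$.

For (iii), identity (2) gives, for every $\lambda'<1$,
$$\phi(0,v,g',0)+\lambda'g'^2\le\Big(\frac{\eta^2}{1-\lambda'}-\bar d\omega\Big)v^2. \tag{9}$$
Let $\lambda=1-\eta f/\gamma\in[0.83,1)$. For $\lambda'=\lambda$, the right side of (9) is $-\rho v^2/f$ by (5), and equality holds at $(v,g')=(f,-\gamma)$.

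Stationarity of $F_1$ shows that $\phi(1,1,g,w)-\lambda g^2$ is stationary at $(\gamma,\xi)$. Its value there is $-\rho f$, because $m_1=0$. By homogeneity,
$$\phi(x,x,g,w)-\lambda g^2=-\rho fx^2-q(g-\gamma x,w-\xi x)-\lambda(g-\gamma x)^2. \tag{10}$$
Adding (9) and (10) and using $g^2\le g'^2$ proves the first bound.

By (3) and (10) we also have
$$\phi(x,x,g,w)-\tfrac12g^2\le\tfrac12g^2-\tfrac32(g-\gamma x)^2\le\tfrac34\gamma^2x^2\le\nu x^2 .$$
Add (9) with $\lambda'=\frac12$. Since $2\eta^2-\bar d\omega\le-K$, this proves the second bound. ∎

*Proof of Theorem 1.* By changing the signs of columns at all nodes together, we may assume $\mathbf x\ge\mathbf 0$. Fix a set $\mathcal S$ of size $s$ that contains the support of $\mathbf x$, and fix $l$ and $k$.

*Step 1: a convex test for the pruning step.* Let $\mathcal D=\mathcal S\setminus\hat{\mathcal T}_{l,k}$ and $\mathcal E=\hat{\mathcal T}_{l,k}\setminus\mathcal S$, so that $|\mathcal D|=|\mathcal E|$. Define $t\ge0$ by letting $\theta t$ be the $s$-th largest magnitude in $\check{\mathbf x}_{l,k}$.

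Put $\alpha=\rho f/\theta$. From $b\le\theta\le f$, (5) and (8),
$$\rho\le\alpha\le Kf,\qquad (1-a)(\alpha-\rho)=\rho(f-b). \tag{11}$$
For $i\in\mathcal D$, let $p_i=\max\{0,\ \rho t+\alpha(x_i-t)\}$. Define
$$\psi_i(v)=\begin{cases}
2p_i(v-x_i)+2\theta t(p_i-\rho t)+\rho bt^2+\nu x_i^2,& i\in\mathcal D,\\
2\rho t|v|-\rho bt^2,& i\in\mathcal E,\\
0,&\text{otherwise.}
\end{cases}$$
The function $\Psi(\mathbf v)=\sum_i\psi_i(v_i)$ is convex. Since $|\mathcal D|=|\mathcal E|$,
$$\Psi(\mathbf v)=\nu\|\mathbf x_{\mathcal D}\|^2+\sum_{i\in\mathcal D}2p_i(v_i-x_i+\theta t)+\sum_{j\in\mathcal E}2\rho t(|v_j|-\theta t).$$
At $\mathbf v=\mathbf x-\check{\mathbf x}_{l,k}$, both sums are nonnegative by the choice of $t$. Convexity therefore gives
$$\nu\|\mathbf x_{\hat{\mathcal T}_{l,k}^c}\|^2\le\sum_r h_{l,r}\Psi(\mathbf x-\tilde{\mathbf x}_{r,k}). \tag{12}$$

We record three facts about the $\psi_i$. For $j\notin\mathcal S$, completing squares and using $\rho=Kb$ gives
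$$\psi_j(v)\le Kv^2,\qquad \psi_j(v)\le\frac\rho fv^2+\rho(f-b)t^2. \tag{13}$$
Let $\mathcal D_+=\{i\in\mathcal D:p_i>0\}$. If $i\in\mathcal D\setminus\mathcal D_+$, then $x_i\le(1-\theta/f)t\le0.26t$, and so $\psi_i=\nu x_i^2-\rho(2\theta-b)t^2\le(0.023-0.05)t^2$. Thus
$$\psi_i\le0\qquad\text{for } i\in\mathcal S\setminus\mathcal D_+. \tag{14}$$
For $i\in\mathcal D_+$,
$$\psi_i(v)=2p_i(v-x_i)+2\rho ft(x_i-t)+\rho bt^2+\nu x_i^2. \tag{15}$$

*Step 2: bounding the test at one sending node.* Fix $r$. Write $\mathcal T=\hat{\mathcal T}_{r,k-1}$, $\mathcal G=\grave{\mathcal T}_{r,k}$ and $\mathcal U=\mathcal S\cup\mathcal T\cup\mathcal G$, so that $|\mathcal U|\le3s$. Put
$$\mathbf u=\mathbf x-\hat{\mathbf x}_{r,k-1},\quad \mathbf v=\mathbf x-\tilde{\mathbf x}_{r,k},\quad \mathbf g=\mathbf A_r^t(\mathbf A_r\mathbf u+\mathbf e_r),\quad \mathbf w=\mathbf A_r^t(\mathbf A_r\mathbf v+\mathbf e_r).$$
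The vectors $\mathbf u,\mathbf v$ are supported in $\mathcal U$. The normal equations give $\mathbf g_{\mathcal T}=\mathbf 0$ and $\mathbf w_{\mathcal T\cup\mathcal G}=\mathbf 0$.

Let $\phi_i=\phi(u_i,v_i,g_i,w_i)$ for $i\in\mathcal U$ and $\phi_i=0$ otherwise, and abbreviate $\psi_i=\psi_i(v_i)$. We claim that
$$\Psi(\mathbf v)+\sum_i\phi_i\le\nu\|\mathbf x_{\mathcal T^c}\|^2. \tag{16}$$

Let $\mathcal M=\mathcal S\setminus(\mathcal T\cup\mathcal G)$ be the set of missed indices. On it, $u_i=v_i=x_i$. We give each $i\in\mathcal M$ a partner $j$.

- If $\mathcal G\cap\mathcal T=\emptyset$, choose distinct partners in $\mathcal G\setminus\mathcal S$. This is possible because $|\mathcal G\setminus\mathcal S|=|\mathcal S\setminus\mathcal G|\ge|\mathcal M|$.
- Otherwise $\mathcal G$ contains a zero of $\mathbf g$, so $\mathbf g_{\mathcal M}=\mathbf 0$. Use a dummy partner with $u_j=v_j=g_j=w_j=\phi_j=\psi_j=0$.

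In both cases $u_j=w_j=0$, $|g_i|\le|g_j|$, and (13) holds. We now account for every index.

(a) *An index $j\notin\mathcal S$ that is not a partner.* Lemma 3(ii) and (13) give $\phi_j+\psi_j\le0$. This also holds outside $\mathcal U$, where $v_j=0$.

(b) *An index $i\in\mathcal S\setminus\mathcal D_+$.* Here $\psi_i\le0$ by (14). Lemma 3 gives $\phi_i\le0$ if $i\in\mathcal T$, and $\phi_i\le\nu x_i^2$ if $i\in\mathcal G\setminus\mathcal T$. If $i\in\mathcal M$ has partner $j$, the second bound of Lemma 3(iii) and (13) give $\phi_i+\phi_j+\psi_j\le\nu x_i^2$.

(c) *An index $i\in\mathcal D_+\cap\mathcal M$ with partner $j$.* The first bound of Lemma 3(iii), (13) and (15) give
$$\phi_i+\phi_j+\psi_i+\psi_j\le\nu x_i^2-\rho f(x_i-t)^2\le\nu x_i^2 .$$

(d) *An index $i\in\mathcal D_+\setminus\mathcal M$.* Consider the quadratic form
$$P(x,p)=dx^2+\frac{(cx+p)^2}{J}-2px=\nu x^2+\frac{p^2+2cxp}{J}-2px .$$
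If $i\notin\mathcal T$, Lemma 3(i) gives
$$\phi_i+2p_i(v_i-x_i)\le P(x_i,p_i).$$
If $i\in\mathcal T$, Lemma 3(ii) gives
$$\phi_i+2p_i(v_i-x_i)+\nu x_i^2\le\nu x_i^2+p_i^2/K-2p_ix_i\le P(x_i,p_i).$$
The last inequality uses $p_i\le\alpha x_i\le Kfx_i$ and $f(J-K)\le2c$.

Since $m_2=0$, we have $P(1,\rho)=-\rho b$. By (5) and Euler's identity for homogeneous functions,
$$\nabla P(1,\rho)=\big(2\rho(1-a-b),\ -2(1-a)\big).$$
By (11), the inner product of this gradient with $(1,\alpha)$ is $-2\rho f$. As $(x_i,p_i)=t(1,\rho)+(x_i-t)(1,\alpha)$, we obtain
$$P(x_i,p_i)+2\rho ft(x_i-t)+\rho bt^2=(x_i-t)^2P(1,\alpha).$$
The right side is nonpositive, because $0\le\alpha-\rho<1<2J(1-a)$ and
$$P(1,\alpha)=-\rho b-2(1-a)(\alpha-\rho)+(\alpha-\rho)^2/J .$$
By (15), it follows that $\phi_i+\psi_i\le\nu x_i^2$ if $i\notin\mathcal T$, and $\phi_i+\psi_i\le0$ if $i\in\mathcal T$.

Summing (a)–(d) proves (16).

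*Step 3: applying the RIP.* Restrict all vectors to $\mathcal U$. Let $\mathbf B=\mathbf A_{r,\mathcal U}^t\mathbf A_{r,\mathcal U}-\mathbf I$ and $\boldsymbol\zeta=\mathbf A_{r,\mathcal U}^t\mathbf e_r$. Then $\|\mathbf B\|\le\delta_{3s}$, $\|\boldsymbol\zeta\|^2\le1.545\|\mathbf e_r\|^2$, and
$$\mathbf g-\mathbf u=\mathbf B\mathbf u+\boldsymbol\zeta,\qquad \mathbf w-\mathbf v=\mathbf B\mathbf v+\boldsymbol\zeta,\qquad \mathbf u^t\mathbf w-\mathbf v^t\mathbf g=(\mathbf u-\mathbf v)^t\boldsymbol\zeta .$$
The last identity uses the symmetry of $\mathbf B$. Define $X\ge0$ by
$$X^2=\sum_i q(u_i,v_i)=\|\mathbf u-\beta\mathbf v\|^2+(\omega-\beta^2)\|\mathbf v\|^2 .$$
This is a norm of the pair $(\mathbf u,\mathbf v)$. In this norm, $(\mathbf B\mathbf u,\mathbf B\mathbf v)$ has length at most $\delta_{3s}X$, and $(\boldsymbol\zeta,\boldsymbol\zeta)$ has length at most $1.35\|\boldsymbol\zeta\|$. The Cauchy–Schwarz inequality gives $\|\mathbf u-\mathbf v\|\le1.07X$, and (3) gives $X^2\ge0.74\|\mathbf x_{\mathcal T^c}\|^2$. Since $|\sigma|\le0.38$ and $\kappa<0.297$,
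$$\begin{aligned}
\sum_i\phi_i&\ge dX^2-(\delta_{3s}X+1.35\|\boldsymbol\zeta\|)^2-0.82X\|\boldsymbol\zeta\|\\
&\ge\kappa X^2-2.3X\|\boldsymbol\zeta\|-1.83\|\boldsymbol\zeta\|^2\\
&\ge\frac\kappa2X^2-\frac{3.2}{\kappa}\|\boldsymbol\zeta\|^2\ \ge\ 0.37\kappa\|\mathbf x_{\mathcal T^c}\|^2-\frac5\kappa\|\mathbf e_r\|^2 .
\end{aligned}$$
Insert this in (16), and the result in (12). Dividing by $\nu\in[0.296,\frac13]$ proves Theorem 1. ∎

## III. Counterexample and discussion

The maximizers in Lemma 2 also describe an instance on which NGP stalls.

**Theorem 3:** Let $\delta\in(\delta_*,1)$. For every sufficiently large $s$, there exist a doubly stochastic matrix $\mathbf H$ with positive entries, matrices $\mathbf A_l$ with $M_l<N$ and $\delta_{3s}(\mathbf A_l)\le\delta$, and a signal $\mathbf x$ with $s$ nonzero entries, for which the following holds. When Algorithm 1 is run without noise, $\hat{\mathcal T}_{l,k}$ contains exactly one index of the true support, for every $l$ and every $k\ge1$. This is true for every rule of breaking ties.

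The proof occupies the next two subsections.

### A. Setup at one node

Take disjoint index blocks $\mathcal B_1,\dots,\mathcal B_4$ of sizes $n_1,\dots,n_4$, and let the columns of $\mathbf V$ be their normalized indicator vectors. A positive definite $4\times4$ matrix $\mathbf G$ defines the Gram matrix
$$\mathbf I+\mathbf V(\mathbf G-\mathbf I)\mathbf V^t, \tag{17}$$
whose distance from the identity is $\|\mathbf G-\mathbf I\|$. On the values of block-constant vectors, (17) acts as $\boldsymbol\Lambda^{-1}\mathbf G\boldsymbol\Lambda$, where $\boldsymbol\Lambda=\operatorname{diag}(\sqrt{n_j})$.

Let the signal have block values $(1,0,1,0)$. Least-squares estimates on unions of blocks are then block-constant. In terms of block values, define:

- $\mathbf g$, the residual correlation of the estimate on $\mathcal B_4$;
- $\tilde{\mathbf z}$, the estimate on $\mathcal B_2\cup\mathcal B_3\cup\mathcal B_4$;
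- $\mathbf z'$, the estimate on $\mathcal B_2\cup\mathcal B_4$.

The normal equations define these vectors for all positive real weights $n_j$. They depend continuously on $\mathbf G$ and on the ratios of the weights.

**Lemma 4:** For the weights $(\mu,\mu,1-\mu,1-\mu)$, there is a symmetric $\mathbf G$ with $\|\mathbf G-\mathbf I\|<\delta$ such that
$$\min\{|g_2|,|g_3|\}>|g_1|,\qquad |n_2\tilde z_2+n_4\tilde z_4|>n_3|\tilde z_3|,\qquad n_2z_2'+n_4z_4'\ne0 . \tag{18}$$

*Proof.* Let $\mathbf R=(\mathbf W-\mathbf U)/\delta_*$. Lemma 2 gives $(\mathbf U+\mathbf R)^t(\mathbf U-\mathbf R)=\mathbf 0$. Let $\mathbf O$ be the symmetric orthogonal matrix that equals $\mathbf I$ on the column space of $\mathbf U+\mathbf R$ and $-\mathbf I$ on its orthogonal complement. Then $\mathbf O\mathbf U=\mathbf R$. So $\mathbf G_*=\mathbf I+\delta_*\mathbf O$ satisfies $\mathbf G_*\mathbf U=\mathbf W$ and $\|\mathbf G_*-\mathbf I\|=\delta_*$.

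The zeros of $\mathbf W$ in (7) are exactly the normal equations for the estimates on $\mathcal B_4$ and on $\mathcal B_2\cup\mathcal B_3\cup\mathcal B_4$. For $\mathbf G_*$ we therefore have
$$\mathbf g=(\gamma,-\gamma,\chi,0),\qquad \tilde{\mathbf z}=(0,-f,1-a,-b).$$
By $\chi>\gamma>0$ and (8), the first two conditions of (18) hold with equality.

To make them strict, increase $b$ slightly in (7), and slightly decrease the entry $\gamma$ in the first row only. Adjust $\xi$ so that the new matrices $\mathbf U_1,\mathbf W_1$ still have $\mathbf U_1^t\mathbf W_1$ symmetric. With $\mathbf Z=\mathbf W_1-\mathbf G_*\mathbf U_1$, the matrix
$$\mathbf G=\mathbf G_*+\mathbf Z\mathbf U_1^\dagger+(\mathbf Z\mathbf U_1^\dagger)^t-(\mathbf U_1^\dagger)^t\mathbf U_1^t\mathbf Z\mathbf U_1^\dagger$$
is symmetric and satisfies $\mathbf G\mathbf U_1=\mathbf W_1$. Since $\mathbf U$ has rank two, $\mathbf G$ tends to $\mathbf G_*$ as the perturbation tends to zero.

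Finally, with the other entries fixed, $n_2z_2'+n_4z_4'$ is a nonzero linear function of $(G_{21},G_{23},G_{41},G_{43})$. A further small symmetric perturbation gives the third condition and preserves the first two. ∎

### B. The network

*Proof of Theorem 3.* Fix $\mathbf G$ from Lemma 4. Let $n=s-1$, $m=\lfloor\mu n\rfloor$ and
$$(n_1,n_2,n_3,n_4)=(m,\ m+1,\ n-m,\ n-m-1).$$
By continuity, (18) holds for these sizes when $s$ is large.

*Signal and matrices.* The index set is a disjoint union $\{0\}\cup\mathcal S_0\cup\mathcal W$ with $|\mathcal S_0|=n$ and $|\mathcal W|=n+m+1$. The signal equals $1$ on $\mathcal S_0$, equals $0$ on $\mathcal W$, and has a large value $x_0$ at index $0$.

There is one node for each triple $l=(\mathcal M_l,\mathcal F_l,\mathcal F_l')$, where $\mathcal M_l\subset\mathcal S_0$ has size $m$, and $\mathcal F_l,\mathcal F_l'\subset\mathcal W$ are disjoint sets of size $m+1$. The blocks of node $l$ are
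$$\mathcal B_1=\mathcal M_l,\quad \mathcal B_2=\mathcal F_l,\quad \mathcal B_3=\mathcal S_0\setminus\mathcal M_l,\quad \mathcal B_4=\mathcal W\setminus(\mathcal F_l\cup\mathcal F_l').$$
Let $\mathbf G_l$ be the matrix (17) on $\mathcal S_0\cup\mathcal W$. It acts as the identity on $\mathcal F_l'$. Put
$$\mathbf A_l=\begin{pmatrix}1&\epsilon\,\mathbf 1_{\mathcal W\setminus\mathcal F_l'}^t\\ \mathbf 0&\mathbf G_l^{1/2}\end{pmatrix},$$
with $\epsilon>0$ so small that $\|\mathbf A_l^t\mathbf A_l-\mathbf I\|\le\delta$.

A least-squares estimate on a set containing $0$ fits the first measurement exactly. Its entry at $0$ is $x_0+O(1)$ as $x_0\to\infty$, and its residual correlation at $0$ vanishes. Its other entries and correlations are those of the model with Gram matrix $\mathbf G_l$.

*Weights.* Let node $l$ average uniformly over the nodes $r$ with $\mathcal F_r'=\mathcal F_l$. Each node receives from $\binom nm\binom n{m+1}$ nodes and sends to the same number. The resulting matrix $\mathbf H_0$ is therefore doubly stochastic. The set of senders of $l$ is invariant under permutations of $\mathcal S_0$ and under permutations of $\mathcal W\setminus\mathcal F_l$.

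We claim that, for large $x_0$,
$$\hat{\mathcal T}_{l,k}=\{0\}\cup(\mathcal W\setminus\mathcal F_l)\qquad\text{for all } l \text{ and all } k\ge1. \tag{19}$$

*First iteration.* The vector $\mathbf A_r^t\mathbf y_r$ equals $x_0$ at index $0$, equals $\epsilon x_0+O(1)$ on $\mathcal W\setminus\mathcal F_r'$, and is $O(1)$ elsewhere. So node $r$ selects the $s$ indices $\{0\}\cup\mathcal B_2\cup\mathcal B_4$ and sends the block values $\mathbf z'$.

By symmetry, the average at node $l$ equals $(n_2z_2'+n_4z_4')/n\ne0$ on $\mathcal W\setminus\mathcal F_l$. It is large at $0$ and vanishes elsewhere. This proves (19) for $k=1$.

*Later iterations.* Suppose (19) holds for some $k$. The current support of node $r$ is then $\{0\}\cup\mathcal F_r'\cup\mathcal B_4$. Its residual correlation has block values $\mathbf g$ and vanishes on this support. By (18) and $n_2+n_3=s$, step 1 selects $\mathcal B_2\cup\mathcal B_3$. The node therefore sends the block values $\tilde{\mathbf z}$, with zeros on $\mathcal F_r'$.

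The average at node $l$ is large at $0$, and by symmetry it equals
$$\frac{n_2\tilde z_2+n_4\tilde z_4}{n}\ \text{ on }\mathcal W\setminus\mathcal F_l,\qquad \frac{n_3\tilde z_3}{n}\ \text{ on }\mathcal S_0,\qquad 0\ \text{ on }\mathcal F_l .$$
By (18), pruning gives (19) for $k+1$.

*Remaining requirements.* The argument uses finitely many strict inequalities, since all iterations after the first are identical. It therefore remains valid for $\mathbf H=(1-\epsilon')\mathbf H_0+\epsilon'\mathbf 1\mathbf 1^t/L$ with small $\epsilon'>0$. This matrix is doubly stochastic and has positive entries.

To obtain $M_l<N$, take the direct sum of each $\mathbf A_l$ with an $(N'-1)\times N'$ matrix whose Gram matrix is $\mathbf I-\mathbf 1\mathbf 1^t/N'$, where $N'\ge3s/\delta$. Extend $\mathbf x$ by zeros. The bound $\delta_{3s}(\mathbf A_l)\le\delta$ is preserved. The new coordinates have zero correlations and zero estimates, so they are never selected. ∎

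### C. Scope of the threshold

NGP is unchanged when a node rescales $(\mathbf A_l,\mathbf y_l)$. Hence noiseless recovery is guaranteed whenever, at each node, the ratio of the largest to the smallest $3s$-sparse eigenvalue of $\mathbf A_l^t\mathbf A_l$ is below $(1+\delta_*)/(1-\delta_*)=3.3929\ldots$

Optimality refers to all doubly stochastic networks and all sparsity levels, which is the setting of [1]. The network in Theorem 3 is large, and its weights are not symmetric. A fixed network, or the class of symmetric networks, may have a larger threshold. We do not decide the single value $\delta_{3s}=\delta_*$. The rate and noise constants in Theorems 1 and 2 are not optimized, and for small $\delta_{3s}$ those of [1] are smaller.

## IV. Conclusion

The RIP threshold of NGP over doubly stochastic networks is $\delta_*=0.54472\ldots$, compared with the previously known sufficient bound $0.362$. Below it, every node reaches the noise level, up to a factor depending only on $\delta_{3s}$, after logarithmically many exchanges. Above it, every node can remain on a wrong support forever, even without noise.
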